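# On Quantile Dimension Reduction at the Root-n Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

Suppose that a conditional quantile of $Y$ depends on a $d$-vector $X$ only through its projection on an unknown subspace of fixed dimension $r$. The link is unknown, has order of smoothness $s>1$, and has an average gradient outer product that is nondegenerate on the subspace. The distribution of $X$ is also unknown. It has exponential tails and a density whose score satisfies a moment bound, but it need not be elliptically symmetric. We construct an estimator of the subspace that is computed in time polynomial in $n$ and $d$ and that, under the smoothness conditions below, has the minimax error $(d/n)^{1/2}$ once $n$ exceeds a power of $d$. The exponents depend on the constants in the assumptions but not on $d$.

When only one quantile is restricted, and the error density is bounded, Lipschitz and bounded below near zero but varies arbitrarily with $X$, this holds for $s>r/2$, and uniform $n^{1/2}$-consistency is impossible for $s<r/2$. When all the quantiles depend on the same projection, it holds for $s\ge r/2-1$, and uniform $n^{1/2}$-consistency is impossible otherwise.

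*Key words and phrases.* Average derivative, central subspace, multiple index model, quantile independence, minimax rate, polynomial time.

## 1. Introduction.

Let $\theta_\alpha(x)$ be the $\alpha$th quantile of $Y$ given $X=x\in R^d$. Chaudhuri, Doksum and Samarov (1997) proposed summarizing it by weighted versions of

$$\beta_\alpha=E\nabla\theta_\alpha(X),\qquad \Gamma_\alpha=E\nabla\theta_\alpha(X)\nabla\theta_\alpha(X)^T .$$

These functionals identify index directions without symmetry of the covariates, monotonicity of the link or homoscedasticity. Their theorem gives an $n^{1/2}$-consistent estimate of the weighted $\beta_\alpha$, but it keeps $d$ fixed, smooths over $d$-dimensional cubes, and requires more than $3+3d/2$ derivatives. They left the estimation of $\Gamma_\alpha$ for later work.

We ask whether the same generality is available, in models with several indices, at a cost in data and computation that is polynomial in $d$. We also ask how much smoothness is really needed.

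**1.1. Multiple index models.** In the model of Li (1991),

$$Y=G(\gamma_1^TX,\dots,\gamma_r^TX,\epsilon),\tag{1.1}$$

the parameter of interest is the orthogonal projector $\Pi$ onto the span of the $\gamma_j$. If $\epsilon$ is independent of $X$, then $\theta_\alpha(x)=\theta_\alpha(\Pi x)$ for every $\alpha$. Chaudhuri, Doksum and Samarov observed that the identity survives at a given $\alpha$ if $G$ increases in $\epsilon$ and only the $\alpha$th conditional quantile of $\epsilon$ is free of $X$. We treat both independence and this *quantile independence*.

EXAMPLE 1.1. Let $Y=g(\Pi X)+\sigma(X)\epsilon$, where $\epsilon$ is standard normal and independent of $X$, and $\sigma$ is any measurable function bounded away from zero and infinity. The median depends on $r$ indices, although the other quantiles may depend on all $d$ covariates. Our conditions allow any smooth $g$ with bounded derivatives and nondegenerate $\Gamma_{.5}$. They allow $X$ to be any vector with exponential tails plus independent $N(0,\sigma_0^2I)$ noise, so the covariates may be clustered or nonlinearly dependent.

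**1.2. Earlier work.** Methods based on gradients [Samarov (1993)] do not need elliptic symmetry. By repeatedly adapting the smoothing window, Hristache, Juditsky, Polzehl and Spokoiny (2001) and Xia (2007) obtained the rate $n^{-1/2}$ for $r\le3$. Dalalyan, Juditsky and Spokoiny (2008) reached $r\le4$, up to a logarithm, with deterministic designs. Kong and Xia (2014) developed the approach for $\Gamma_\alpha$ integrated over $\alpha$. All these procedures start from a $d$-dimensional smoother. Ma and Zhu (2012) use nonlinear estimating equations with $d$ fixed, and Yuan, Xu, Kpotufe and Hsu (2023) use knowledge of the density of $X$.

Guarantees polynomial in $d$ are known for a single monotone index [Kakade, Kalai, Kanade and Shamir (2011)]. For nonmonotone links they are known under special designs, notably Gaussian [Damian, Pillaud-Vivien, Lee and Bruna (2024); Diakonikolas, Iakovidis, Kane and Ren (2025)], spherically symmetric [Latourelle-Vigeant and Misiakiewicz (2026)] and hypercube designs [Zhu, Davis, Drusvyatskiy and Fazel (2026)]. Polynomial regression predicts low-dimensional targets under general light-tailed designs [Chandrasekaran et al. (2024)], but good prediction does not by itself give gradients or the subspace. Bruna and Hsu (2025) survey the area. We know of no earlier estimator that recovers the whole subspace at the rate $(d/n)^{1/2}$ in polynomial time for general links and unknown designs.

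Section 2 gives the estimator and the results, Section 3 discusses them, and Section 4 contains the proofs.

## 2. Estimation and main results.

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L_2$ norm under the law of $X$, and $\rho_\alpha(t)=t(\alpha-1\{t<0\})$. Fix $r\geq 1$, $s>1$ and $B\ge1$, and let $d>r$. Let $k$ be the largest integer less than $s$, and put $a=\min(s-1,1)$. A function belongs to $\mathcal H_s(b)$ if its derivatives of orders $1,\dots,k$ along unit vectors are bounded by $b$, and those of order $k$ are Hölder with exponent $s-k$ and constant $b$. Throughout, $\Pi$ has rank $r$.

**Condition 1.** $X$ has a weakly differentiable density $f$, with $\nabla f=\ell f$. For every unit vector $v$,
$$E\exp(|v^TX|/B)\le2,\qquad E|v^T\ell(X)|^{r+2}\le B.$$

**Condition 2.** For a given $\alpha$, $\theta_\alpha(x)=\theta_\alpha(\Pi x)$, $\theta_\alpha\in\mathcal H_s(B)$ and $|\theta_\alpha(0)|\le B$.

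**Condition 3.** For each $x$, the density of $Y-\theta_\alpha(X)$ given $X=x$ is bounded by $B$, is $B$-Lipschitz, and is at least $1/B$ on $[-1/B,1/B]$. No continuity in $x$ is assumed.

**Condition 4.** $\Gamma_\alpha\succeq\Pi/B$.

**Condition 5.** For every $\alpha\in(0,1)$, $\theta_\alpha(x)=\theta_\alpha(\Pi x)$ and $\theta_\alpha\in\mathcal H_s(b(\alpha))$, where $b\ge1$ and $\int_0^1b^{s+2}\le B$. Further, $E|Y|\le B$ and $\int_0^1\Gamma_\alpha\,d\alpha\succeq\Pi/B$.

*Model Q* (quantile independence) consists of the laws satisfying Conditions 1–4. *Model I* (independence) consists of those satisfying Conditions 1 and 5.

**2.1. The initial estimator.** Let $\Phi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes K})$ and $\mathcal P=\{\langle w,\Phi\rangle:|w|\le\Lambda\}$. Define $\hat\theta_\alpha$ by minimizing, to within $\lambda^2$, the convex criterion

$$\frac1n\sum_{i=1}^n\Big\{\rho_\alpha(Y_i-g(X_i))+\lambda|\nabla g(X_i)|^2\Big\},\qquad g\in\mathcal P.\tag{2.1}$$

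Let $\hat\beta_\alpha$ and $\hat\Gamma_\alpha$ be the sample means of $\nabla\hat\theta_\alpha$ and $\nabla\hat\theta_\alpha\nabla\hat\theta_\alpha^T$. Derivative penalties have been used for variable and feature selection by Rosasco et al. (2013) and Follain and Bach (2024). Here the penalty turns a good fit into a good gradient, with constants free of $d$.

THEOREM 2.1. *Assume Conditions 1–3. For every $\varepsilon>0$ there are $\lambda,K,\Lambda,C$, depending only on $(\varepsilon,r,s,B)$, such that with probability at least $1-Cd^Kn^{-1/2}$,*

$$\|\nabla\hat\theta_\alpha-\nabla\theta_\alpha\|+|\hat\beta_\alpha-\beta_\alpha|+|\hat\Gamma_\alpha-\Gamma_\alpha|\le\varepsilon .$$

In Model Q put $\mu=\theta_\alpha$. In Model I put $\mu(x)=E\{T(Y)\mid X=x\}$, where $T$ is the fixed vector of smoothed indicators in Lemma 4.3, and fit each coordinate of $T(Y)$ by (2.1) with squared error loss. In both cases let $J=\nabla\mu$ be the matrix with one gradient in each column, and let $C_J$ be a bound on $|J|$.

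We compute the fitted gradient $\hat J$ from half the sample. Let $A(x)$ be the projection of $\hat J(x)$ on the ball of radius $C_J$. The starting value $P$ is the projector onto the $r$ leading eigenvectors of the sample mean of $\hat J\hat J^T$.

**2.2. Refinement.** Write the current projector as $P=VV^T$ with $V^TV=I_r$, and put $Q=I-P$ and $u=V^Tx$. A round uses $L+4$ fresh blocks of $m$ observations. The tuning constants $R,\kappa,\tau,L,C_0,\gamma,\varrho$ depend only on $(r,s,B)$.

*Step 1.* Divide $R^r$ into cubes of side $\tau$. Let $\Omega$ be the union of the cubes that meet $[-R,R]^r$ and contain at least $2\kappa\tau^rm$ of the $u_i$ in the first block. On each such cube let $\bar A(u)$ be the mean of the corresponding $A(X_i)$.

*Step 2.* Subdivide these cubes dyadically into nested partitions, whose cells have sides $h_0\ge\dots\ge h_L$ within a factor of two of the following values.

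- In Model Q take $h_j=m^{-x_j/s}$, where $x_j=1/4+j/(4L)$, and set $b_j=m^{x_{j-1}-1/2}$ with $x_{-1}=1/4$. In each cell of level 0, fit a polynomial $\tilde\theta(u)$ of degree $k$ to the second block by quantile regression, as in Chaudhuri (1991). Put $Y^*=\alpha-1\{Y\le\tilde\theta(u)\}$.
- In Model I take $L=0$, $h_0=C_0m^{-1/r}$ and $Y^*=T(Y)$.

*Step 3.* For each level $j$ take a new block. In Model Q retain only the observations with $|Y_i-\tilde\theta(u_i)|\le b_j$. Within each cell, form consecutive disjoint groups of $N=\binom{r+k}{k}$ observations. Accept a group with probability $(\det/N!)^2$, where $\det$ is the determinant of the monomials of degree at most $k$ at its points $u_i$, the cell being rescaled to $[0,1]^r$.

For a function $z(x)$, let $\hat H_jz$ be, on each cell, the average over accepted groups of the polynomial in $u$ that interpolates the values $z(X_i)$. If a cell has no accepted group, delete it from $\Omega$ in Model I, and end the round without changing $P$ in Model Q.

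*Step 4.* Apply $\hat M=(1-\hat H_0)\cdots(1-\hat H_L)$ to the coordinates of $x\mapsto Qx$, and call the result $\hat W(x)$. From the last block compute

$$\hat S=\frac1m\sum_i1_\Omega(u_i)\,\hat W(X_i)\,\{P\bar A(u_i)Y_i^*\}^T .\tag{2.2}$$

Replace $P$ by the projector onto the range of $P+\gamma\hat S$.

We run $t_0=\lceil\log n/(2\log\varrho^{-1})\rceil$ rounds on the second half of the sample, with block sizes $m_t=\lfloor(1-\varrho)\varrho^{t_0-t}n/(2L+8)\rfloor$. The last projector is $\hat\Pi$. The computation consists of a fixed number of convex programs with $O(d^K)$ variables, and of linear programs and linear algebra in $O(n)$ cells per round. It therefore takes a number of arithmetic operations polynomial in $n$ and $d$.

**2.3. Rates of convergence.**

THEOREM 2.2. *Assume either Model Q with $s>r/2$, or Model I with $s\ge r/2-1$. The tuning constants, and constants $K$ and $C$, can be chosen depending only on $(r,s,B)$ so that for all $n$, $d$ and $t>0$,*

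$$\Pr\Big\{|\hat\Pi-\Pi|>t\sqrt{d/n}\Big\}\le C/t+Cd^Kn^{-3/8}.$$

THEOREM 2.3. *Let $B$ be sufficiently large, depending on $(r,s,\alpha)$. Put $\sigma=s$ in Model Q and $\sigma=s+1$ in Model I. There is $c>0$, free of $n$ and $d$, such that in either model every estimator $\tilde\Pi$ satisfies*

$$\sup\Pr\{|\tilde\Pi-\Pi|\ge c\,\epsilon_n\}\ge1/4,$$

*the supremum being over the model, in each of the following cases:*

*(i) $\epsilon_n=(d/n)^{1/2}$ and $n\ge d$;*

*(ii) $\epsilon_n=n^{-2\sigma/(2\sigma+r)}$, $\sigma<r/2$ and $n$ is sufficiently large.*

REMARK 2.1. By (i), the rate in Theorem 2.2 is optimal in both $n$ and $d$. The rate in (ii) is slower than $n^{-1/2}$, even for $d=r+1$ and unlimited computation. Thus the smoothness conditions in Theorem 2.2 are necessary, except possibly for the case $s=r/2$ in Model Q. For instance, with $s=2$, uniform $n^{1/2}$-consistency in Model I is possible exactly when $r\le6$.

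## 3. Discussion.

*The price of quantile independence.* The bias of (2.2) is essentially a product of two approximation errors. One is for the link, and the other is for the regression of $QX$ on $u$. In Model I, Condition 1 gives this regression one derivative. In Model Q the regression is weighted by the error density at zero and need have no smoothness. This explains the difference of one derivative between the thresholds.

Undersmoothing on separate samples follows Newey and Robins (2018). The additional difficulty in Model Q is that the weight is seen only through observations near the quantile. A narrow window leaves too few of them in small cells, while a wide window creates bias. Step 3 pairs wide windows with small cells and then corrects the result with narrower windows on larger cells.

*The exponent $K$.* Our $K$ comes from a compactness argument and may be very large, so we do not claim that the estimator is practical. Some dependence on $B$ is to be expected. For every $j$, Damian et al. (2024) construct a smooth Gaussian single index model in which efficient statistical query and low degree methods need at least of order $d^{j/2}$ observations.

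*Model diagnostics.* Theorem 2.1 needs only an upper bound on the number of indices. Under Condition 4, with $\varepsilon<1/(2B)$, that number equals the number of eigenvalues of $\hat\Gamma_\alpha$ above $1/(2B)$, with the probability stated there. This carries out in polynomial time the rank diagnostic proposed by Chaudhuri, Doksum and Samarov, against alternatives with boundedly many indices.

*Further work.* Their theorem needs no index structure and gives a limit law, whereas ours assume index structure and give rates. Limit laws and efficiency for $\hat\Pi$ remain open. So do the case $s=r/2$ in Model Q and the exact rates below the thresholds. Condition 1 excludes discrete covariates and densities with jumps.

## 4. Proofs.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(r,s,B)$. We begin with six lemmas. In the first two, $\mu$ is real valued, $\mu(x)=\mu(\Pi x)$, $\mu\in\mathcal H_s(B)$ and $|\mu(0)|\le B$. Condition 1 is assumed throughout.

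LEMMA 4.1. *For each $\eta>0$ there are $K,\Lambda$, depending only on $(\eta,r,s,B)$, such that some $g\in\mathcal P$ has $\|g-\mu\|+\|\nabla g-\nabla\mu\|\le\eta$.*

*Proof.* We use the classical argument for weighted polynomial approximation. Put $c=1/(2rB)$. Let $\mathcal C$ be the space of $C^1$ functions on $R^r$ for which $(|g|+|\nabla g|)e^{-c|u|}$ vanishes at infinity, normed by the supremum of this quantity. A continuous linear functional on $\mathcal C$ has the form $\int g\,d\nu_0+\sum_i\int\partial_ig\,d\nu_i$, with $\int e^{c|u|}d|\nu_i|<\infty$.

Suppose it annihilates polynomials. Its value at $e^{i\omega^Tu}$ is analytic for $|\mathrm{Im}\,\omega|<c$ and has zero Taylor series at the origin, so it vanishes. By Fourier inversion the functional annihilates $C_c^\infty$, which is dense. Hence polynomials are dense in $\mathcal C$.

In orthonormal coordinates $u$ on the range of $\Pi$, the admissible $\mu$ form a relatively compact subset of $\mathcal C$ by the Arzelà–Ascoli theorem. Finitely many polynomials therefore approximate all of them within $\eta/3$. Their degrees and the norms of their coefficient tensors are unchanged by the embedding in $R^d$. Finally, $Ee^{2c|u|}\le2$ by Hölder's inequality. ∎

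LEMMA 4.2. *Let $g$ be a polynomial, $e=g-\mu$, and let $\bar e$ be $e$ truncated to $[-1,1]$. For $0<t\le1$,*

$$\|\nabla e\|^2\le2(\|\nabla g\|^2-\|\nabla\mu\|^2)+C(t^{2a}+\|\bar e\|/t).$$

*Proof.* Mollify $\nabla\mu$ at scale $t$ within the range of $\Pi$. This gives a field $w=\Pi w$ with $|w|\le B$, $|w-\nabla\mu|\le Ct^a$ and $|\mathrm{div}\,w|\le C/t$. Integration by parts yields

$$E\nabla e^T\nabla\mu=E\nabla e^T(\nabla\mu-w)+E1\{|e|>1\}\nabla e^Tw-E\bar e\,(\mathrm{div}\,w+w^T\Pi\ell).$$

Since $\|\Pi\ell\|\le C$ and $\Pr(|e|>1)\le\|\bar e\|^2$, the absolute value is at most $C\|\nabla e\|(t^a+\|\bar e\|)+C\|\bar e\|/t$. Substitute this in
$$\|\nabla e\|^2=\|\nabla g\|^2-\|\nabla\mu\|^2-2E\nabla e^T\nabla\mu,$$
absorb $\|\nabla e\|^2/2$ on the left, and use $\|\bar e\|\le1$. ∎

LEMMA 4.3. *There is a finite vector $T$ of bounded smooth functions, depending only on $(r,s,B)$, such that in Model I the coordinates of $\mu(x)=E\{T(Y)\mid X=x\}$ belong to $\mathcal H_s(C)$ and $EJJ^T\succeq c\Pi$.*

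*Proof.* Let $\Xi$ be a smooth distribution function of a law on $[0,1]$. Put $T_\nu(y)=\Xi(y/w-\nu)$ for the integers $\nu$ with $-y_0\le\nu w<y_0$, where $y_0$ is a multiple of $w$. Since $\mu_\nu=\int_0^1T_\nu(\theta_\alpha)d\alpha$, the chain rule gives the smoothness.

On $[\nu w,(\nu+1)w]$, both $\Pr(Y>y\mid x)$ and $\mu_\nu(x)$ lie between the endpoint values of $\Pr(Y>y\mid x)$. The $L_1$ distance between distribution functions equals that between quantile functions. So, with $\bar\theta_\alpha$ denoting truncation to $[-y_0,y_0]$,

$$\int_0^1|\bar\theta_\alpha(x')-\bar\theta_\alpha(x)|d\alpha\le w\sum_\nu|\mu_\nu(x')-\mu_\nu(x)|+2w.\tag{4.1}$$

Take $x=X$ and $x'=X+tv$, where $v=\Pi v$ is a unit vector and $t\le1$. The bounds on second and third moments in Condition 5 give $E\int|v^T\nabla\theta_\alpha|d\alpha\ge B^{-3}$. Truncation matters only where $|\theta_\alpha(X)|+b(\alpha)>y_0$, a set of measure at most $C/y_0$. The left side of (4.1) thus has mean at least $t(B^{-3}-Ct^a-Cy_0^{-1/2})$.

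The function $F=w\sum_\nu|v^T\nabla\mu_\nu|$ is bounded by a constant free of $w$ and $y_0$, and $\int|f(x-t'v)-f(x)|dx\le Ct'$. Hence the right side of (4.1) has mean at most $t\{EF(X)+Ct\}+2w$. Choose $t$ small, $y_0$ large and then $w$ small. We obtain $EF(X)\ge B^{-3}/2$, and so $E|J^Tv|^2\ge c$. ∎

In both models we may now fix $c_0>0$ with $EJJ^T\succeq c_0\Pi$.

LEMMA 4.4. *Let $V^TV=I_r$, and let $f_V$ be the density of $u=V^TX$. Then $f_V$ is bounded and Hölder continuous with constants depending only on $(r,B)$. For every unit vector $v$, $f_V(u)E\{(v^TX)^2\mid u\}\le C$.*

*Proof.* Let $F$ be the $u$-marginal of $f$ or of $\{1+(v^Tx)^2\}f$. Its logarithmic gradient is a conditional mean of the joint logarithmic gradient in the directions $V$. By Jensen's and Hölder's inequalities,

$$\int F|\nabla\log F|^{r+1}\le E\{1+(v^TX)^2\}(|V^T\ell|+1)^{r+1}\le C.$$

Thus $F^{1/(r+1)}$ is bounded in $W^{1,r+1}(R^r)$, and Morrey's inequality applies. ∎

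The next lemma is due to Ermakov and Zolotukhin (1960).

LEMMA 4.5. *Let $p_1,\dots,p_N$ be orthonormal in $L_2(\nu)$, and let $H$ be the projection onto their span. Draw $x_1,\dots,x_N$ with density $\det\{p_j(x_i)\}^2/N!$ relative to $\nu^N$. If $\hat Hz$ is the element of the span that interpolates $z\in L_2(\nu)$ at these points, then $E\hat Hz=Hz$ and $E\int(\hat Hz-Hz)^2d\nu\le N\int z^2d\nu$.*

*Proof.* By Cramer's rule, the $j$th coefficient of $\hat Hz$ is a ratio of determinants, with $z$ replacing $p_j$ in the numerator. Apply the identity
$$\int\det\{f_j(x_i)\}\det\{g_j(x_i)\}\,d\nu^N=N!\det\Big\{\int f_ig_j\,d\nu\Big\}.$$
It shows that the coefficient has mean $\int zp_jd\nu$ and second moment at most $\int z^2d\nu$. ∎

For one round of refinement, regard $P$ and $A$ as fixed. Put
$$\delta=|Q\Pi|=|P-\Pi|/\sqrt2,\qquad U_*=Q\Pi P.$$

LEMMA 4.6. *Assume the hypotheses of Theorem 2.2. There are choices of $R,\kappa,L,C_0$ and constants $0<c_1<C_1$ with the following property. Suppose that $\|A-J\|\le\varepsilon$, $\delta\le\delta_0$, $\eta=\varepsilon+\tau^a+\delta_0^a$ is sufficiently small, and $m\ge m_0$. Outside an event of probability $O(1/m)$ there is a random matrix $S^0=QS^0P$ such that*

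$$|S^0|\le C_1\delta,\qquad\langle S^0,U_*\rangle\ge c_1\delta^2,\qquad|\hat S-S^0|\le C_1\eta\delta+\xi,$$

*where $E\xi^2\le C_1(d/m+\delta^2dm^{-3/4})$. Only $m_0$ and the constant in $O(1/m)$ depend on $\varepsilon,\tau,\delta_0$.*

*Proof.* **Step 1: the region.** Put $\eta_0=c_0/(12C_J^2)$. Choose $R$ and $\kappa$ so that
$$\Pr(u\notin[-R,R]^r)+3\kappa(2R+2)^r\le\eta_0.$$
For small $\tau$, the oscillation of $f_V$ on a cube is at most $\kappa/2$. Apply Chebyshev's inequality to the finitely many cubes meeting $[-R,R]^r$. With probability $1-O(1/m)$, all those of mass at least $3\kappa\tau^r$ are selected, none of mass below $\kappa\tau^r$ is selected, and $\bar A$ is within $\varepsilon$ of the conditional mean of $A$ on each selected cube. Then $\Pr(u\notin\Omega)\le\eta_0$, and Lemma 4.4 gives

$$c\le f_V(u)\le C,\qquad E(XX^T\mid u)\preceq CI\qquad(u\in\Omega).\tag{4.2}$$

In the rest of this proof, norms and integrals over $X$ are restricted to $u\in\Omega$. Put $J_P=J(Px)$ and $D=\mu(x)-\mu(Px)$. Smoothness gives

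$$|J-J_P|\le C|\Pi Qx|^a,\quad|D|\le C|\Pi Qx|,\quad|D-J_P^TQx|\le C|\Pi Qx|^{1+a}.$$

The matrix $\Pi Q$ has rank at most $r$, so $\|\Pi Qx\|_{L_4}\le C\delta$. Also $E(|\Pi QX|^2\mid u)\le C\delta^2$ on $\Omega$, and $\|\bar A-J_P\|\le C\eta$.

For a matrix $U=QUP$ define $Z_U(x)=\bar A(u)^TU^Tx$, and write $Z_*$ for $Z_{U_*}$. We have $Z_*-J_P^TQx=(P\bar A-J_P)^T\Pi Qx$ and $|QJ_P|\le C\delta$. Therefore

$$\|Z_*-J_P^TQx\|+\|Z_*-D\|\le C\eta\delta.\tag{4.3}$$

**Step 2: the pilot in Model Q.** We show that, with probability $1-O(1/m)$,

$$\sup_\Omega|\tilde\theta(u)-\mu(Vu)|\le C(\delta+m^{-1/4}).\tag{4.4}$$

By Condition 3, the conditional excess loss from predicting $\theta_\alpha(x)+e$ satisfies

$$c\min(e^2,1)\le\int_0^e\{F_{Y|X}(\theta_\alpha(x)+y\mid x)-\alpha\}dy\le Be^2/2.\tag{4.5}$$

Fix a cell of level 0, and let $g_0$ be a Taylor polynomial of $\mu(Vu)$ there. Its error is $O(m^{-1/4})$. Put $t=C'(\delta+m^{-1/4})\le1$, with $C'$ large. Norms on polynomials of degree $k$ are equivalent. So, by (4.2) and (4.5), any such polynomial at uniform distance $t$ from $g_0$ has risk in the cell at least $ct^2$ above that of $g_0$.

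Suppose the cell contains $m'$ observations. Over the ball of radius $t$, the supremum of the centered empirical loss difference has mean at most $Ct/\sqrt{m'}$, by symmetrization and contraction. Changing one observation changes it by at most $2t/m'$. Apart from an exponentially small event, $m'\ge cmh_0^r$, and then $m't^2\ge cm^{1/2-r/(4s)}$. This is a positive power of $m$. By McDiarmid's inequality and convexity, every minimizer lies within $t$ of $g_0$ except with probability $e^{-cm't^2}$. A union bound over the cells proves (4.4).

**Step 3: the projections.** In Model Q put
$$\omega_j(x)=\Pr(|Y-\tilde\theta(u)|\le b_j\mid X=x)/(2b_j),$$
and in Model I put $\omega_0=1$. Write $\langle y,z\rangle_j=E\omega_jy^Tz$. Let $H_j$ be the orthogonal projection, for this inner product, onto the piecewise polynomials in $u$ of degree $k$ at level $j$.

We have $\omega_j\le B$. By (4.4), $\omega_j\ge1/B$ wherever $|D|\le1/(3B)$. Hence $E(\omega_j\mid u)\ge c$ on $\Omega$. It follows that groups are accepted with probability at least $c$, and that on each cell

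$$\sup|H_jz|^2\le CE(|z|^2\mid\text{cell}).\tag{4.6}$$

In particular $H_j$ is bounded in $\|\cdot\|$, and $|H_jZ_U|\le C|U|$.

In Model Q, $mh_j^rb_j$ is of order $m^{1/2+x_{j-1}-rx_j/s}$. Since $s>r/2$, the function $1/2+x-rx/s$ is positive on $[0,1/2]$. So all these exponents are positive when $L$ is large. By Chernoff's bound, with probability $1-O(1/m)$ every cell of level $j$ has at least $cmh_j^rb_j$ accepted groups.

In Model I, take $C_0$ so large that each cell is deleted with probability at most $\eta_0$. Attach the acceptance randomization to the observations. Changing one observation affects at most two cells, each of mass $O(1/m)$. By the Efron–Stein inequality the deleted mass has variance $O(1/m)$, so it is at most $2\eta_0$ with probability $1-O(1/m)$. In both models, then,

$$E1_\Omega J_PJ_P^T\succeq(c_0-3\eta_0C_J^2-C\delta^a)\Pi\succeq c_0\Pi/2.\tag{4.7}$$

Condition on the first two blocks, and on the cell labels and the retention and acceptance indicators in the blocks used for the $\hat H_j$. Assume the preceding events. Accepted groups are now independent and have the law in Lemma 4.5. Thus $E\hat H_j=H_j$, and on a cell with $m'$ accepted groups

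$$E\sup|(\hat H_j-H_j)z|^2\le CE(|z|^2\mid\text{cell})/m'.\tag{4.8}$$

**Step 4: the leading term.** Define $S^0=QS^0P$ by
$$\langle S^0,U\rangle=\langle Z_U,(1-H_L)Z_*\rangle_L\qquad(U=QUP).$$
Then $|S^0|\le C\delta$. Put $z=H_LZ_*$, a function of $u$ bounded by $C\delta$. Integration by parts in the range of $Q$, with $u$ fixed, and (4.7) give

$$-E1_\Omega(J_P^TQX-z)^TJ_P^TQ\ell=E1_\Omega|QJ_P|^2\ge c_0\delta^2/2.$$

Since $\|J_P^TQ\ell\|\le C\|\Pi Q\ell\|\le C\delta$, we get $\|J_P^TQx-z\|\ge c\delta$. By (4.3), $\|Z_*-z\|\ge c\delta$ for small $\eta$.

The event $|D|>1/(3B)$ has probability $O(\delta^2)$, and $\|Z_*-z\|_{L_4}\le C\delta$. So this event contributes $O(\delta^3)$ to $\|Z_*-z\|^2$. Outside it $\omega_L\ge1/B$. Therefore
$$\langle S^0,U_*\rangle=\langle Z_*-z,Z_*-z\rangle_L\ge c_1\delta^2.$$

**Step 5: the bias.** Let $\bar S$ be the conditional mean of $\hat S$, and put $M=(1-H_0)\cdots(1-H_L)$. The levels are independent and $\bar A$ is constant on cells. Hence, for $U=QUP$ with $|U|=1$,

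$$\langle\bar S,U\rangle=E(MZ_U)^TE(Y^*\mid X).$$

We claim that

$$\langle\bar S,U\rangle=\langle Z_U,(1-H_L)D\rangle_L+O(m^{-1/2}+\eta\delta).\tag{4.9}$$

*Model I.* The remainder is $\langle Z_U,(1-H_0)\mu(Vu)\rangle_0$. The second factor is a function of $u$, is uniformly $O(h_0^s)$, and has mean zero on each cell. The first is a combination of $r$ functions $v^Tx$, with $v=Qv$ and $|v|=1$, whose coefficients are bounded and constant on cells.

Put $F_v=f_VE(v^TX\mid u)$. Then $\int|\nabla F_v|\le E|v^TX||V^T\ell|\le C$, and likewise $\int|\nabla f_V|\le C$. The cell mean $\bar v$ of $v^TX$ is bounded by (4.2), and $F_v-\bar vf_V$ integrates to zero on the cell. The $L_1$ Poincaré inequality gives

$$\sum_{\text{cells}}\int|F_v-\bar vf_V|\le Ch_0\int(|\nabla F_v|+|\nabla f_V|)\le Ch_0.$$

The remainder is thus $O(h_0^{s+1})$, which is $O(m^{-1/2})$ because $s+1\ge r/2$.

*Model Q.* Put $e=\mu(x)-\tilde\theta(u)$. Then $E(Y^*\mid X)=\omega_{-1}e$, where $\omega_{-1}$ is the average conditional density of $Y$ between $\tilde\theta$ and $\mu$. Condition 3 gives

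$$|\omega_{-1}-\omega_0|\le B(|e|+b_0),\qquad|\omega_{j-1}-\omega_j|\le2Bb_j\quad(j\ge1).$$

Let $z_j=(1-H_j)\cdots(1-H_L)Z_U$ and $z_{L+1}=Z_U$. Let $e_0=e$ and $e_{j+1}=(1-H_j)e$. The polynomial spaces are nested, so $(1-H_j)e_j=e_{j+1}$ and $\langle z_j,e_j\rangle_j=\langle z_{j+1},e_{j+1}\rangle_j$. Telescoping yields

$$\langle\bar S,U\rangle=\langle Z_U,(1-H_L)e\rangle_L+\sum_{j=0}^LEz_je_j(\omega_{j-1}-\omega_j).$$

Here $\|z_j\|\le C$. By (4.4), the term with $j=0$ is $O\{(\delta+m^{-1/4})^2\}$. For $j\ge1$, the operator $1-H_{j-1}$ annihilates $\tilde\theta$, so $\|e_j\|\le C(h_{j-1}^s+\delta)$. The $j$th term is therefore $O(m^{-1/2}+b_j\delta)$, and $b_j\le m^{-1/(4L)}\le\eta$ for large $m$. Finally, $\|(1-H_L)(e-D)\|\le Ch_L^s\le Cm^{-1/2}$.

This proves (4.9) in both models. With (4.3), it gives $|\bar S-S^0|\le C(m^{-1/2}+\eta\delta)$.

**Step 6: the variance.** Put $\hat W_j=(1-\hat H_j)\cdots(1-\hat H_L)Qx$ and $\hat W_{L+1}=Qx$. Backward induction from (4.2), (4.6) and (4.8) gives $E(|\hat W_j(X)|^2\mid u)\le Cd$, where the expectation includes the groups. The last block thus contributes at most $Cd/m$ to $E|\hat S-\bar S|^2$.

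For the remaining error use

$$\hat M-M=\sum_j(1-H_0)\cdots(1-H_{j-1})(H_j-\hat H_j)(1-\hat H_{j+1})\cdots(1-\hat H_L).$$

Taking the $L_2$ adjoint of the first $j$ factors, the $j$th contribution has the form
$$E_X\{(H_j-\hat H_j)\hat W_{j+1}\}\,\psi_j^T,$$
where $\psi_j$ is nonrandom and $\|\psi_j\|\le C\|E(Y^*\mid X)\|$. Given $\hat W_{j+1}$, this is a sum of independent centered terms, one for each cell of level $j$. By (4.8) and the Cauchy–Schwarz inequality in each cell, its second moment is at most $Cdh_j^r\|\psi_j\|^2/m'$, where $m'$ is the least number of accepted groups in a cell.

In Model I this is at most $Cd/m$. In Model Q it is at most $Cd(\delta^2+m^{-1/2})/(mb_j)$, and $b_j\ge m^{-1/4}$. Take $\xi=|\hat S-\bar S|+Cm^{-1/2}$, and $\xi=0$ on the exceptional event. ∎

**Proof of Theorem 2.1.** Apply Lemma 4.1 with $\eta=\lambda^2$. Consider the sample means of
$$\rho_\alpha(Y-g)-\rho_\alpha(Y),\qquad|\nabla g|^2,\qquad\nabla g,\qquad\nabla g\nabla g^T,$$
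and let $\Delta_n$ be their largest deviation from their expectations over $g\in\mathcal P$.

With constants now allowed to depend on $\lambda$, we have $E|\Phi|^4+E|\nabla\Phi|^4=O(d^{2K})$. The first deviation is bounded by symmetrization and contraction. The others are linear in $w$ or $w\otimes w$, and are bounded by the variance of a mean of Hilbert space valued variables. This gives $E\Delta_n=O(d^Kn^{-1/2})$. So $\Delta_n\le\lambda^2$ with the required probability.

On that event, let $\mathcal E\ge0$ be the excess risk of $\hat\theta_\alpha$. Comparison with the polynomial of Lemma 4.1 gives

$$\mathcal E+\lambda\|\nabla\hat\theta_\alpha\|^2\le\lambda\|\nabla\theta_\alpha\|^2+C\lambda^2,$$

where $C$ is free of $\lambda$. Hence $\|\nabla\hat\theta_\alpha\|^2-\|\nabla\theta_\alpha\|^2\le C\lambda$. By (4.5), the truncated error satisfies $\|\bar e\|^2\le C\lambda$. Lemma 4.2 with $t=\lambda^{1/4}$ now gives

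$$\|\nabla\hat\theta_\alpha-\nabla\theta_\alpha\|^2\le C(\lambda^{a/2}+\lambda^{1/4}).$$

The bounds for $\hat\beta_\alpha$ and $\hat\Gamma_\alpha$ follow from the Cauchy–Schwarz inequality and $\Delta_n\le\lambda^2$. Choose $\lambda$ small. ∎

The same proof applies to least squares for a coordinate of $T(Y)$. There the excess risk is $\|g-\mu_\nu\|^2$, and the loss is a quadratic function of $w$.

**Proof of Theorem 2.2.** Let $\delta^+$ be the error after a round. Since $V^T\hat S=0$, the Gram matrix of $(P+\gamma\hat S)V$ dominates $I_r$. Hence
$$\delta^+\le|(I-\Pi)(P+\gamma\hat S)|.$$
With $\gamma=c_1/C_1^2$, Lemma 4.6 gives

$$|(I-\Pi)(P+\gamma S^0)|^2\le\delta^2-2\gamma\langle S^0,U_*\rangle+\gamma^2|S^0|^2\le(1-c_1^2/C_1^2)\delta^2.$$

Write $(1-c_1^2/C_1^2)^{1/2}=1-3c_2$. Fix $\tau$, $\delta_0$ and then $\varepsilon$ small enough for Lemma 4.6 and for $\gamma C_1\eta\le c_2$. Outside the exceptional event,

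$$\delta^+\le(1-2c_2)\delta+\gamma\xi.\tag{4.10}$$

Apply Theorem 2.1, or its least squares version, and the Davis–Kahan theorem, decreasing $\varepsilon$ if necessary. The initial estimates then satisfy $\|A-J\|\le\varepsilon$ and $\delta\le\delta_0$, except with probability $Cd^Kn^{-1/2}$.

Put $\varrho=1-c_2$, so that $m_t\ge c\sqrt n$ for large $n$. We may suppose that $K\ge2$ and that $n^{3/8}/d^K$ is large, since otherwise the asserted bound exceeds one. Then every $m_t\ge m_0$, and $\gamma(C_1dm_t^{-3/4})^{1/2}\le c_2$.

Let $\mathcal G_t$ be the event that the initial estimates are as above and that, through round $t$, no exceptional event occurs and the error stays at most $\delta_0$. By (4.10) and Chebyshev's inequality,

$$\Pr(\mathcal G_{t_0}^c)\le Cd^Kn^{-1/2}+C\sum_tdm_t^{-3/4}\le Cd^Kn^{-3/8}.$$

Let $\bar\delta_t$ be the expectation of $1_{\mathcal G_t}$ times the error after round $t$. By (4.10),
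$$\bar\delta_t\le\varrho\bar\delta_{t-1}+C(d/m_t)^{1/2}.$$
Consequently

$$\bar\delta_{t_0}\le\varrho^{t_0}\delta_0+C(d/n)^{1/2}\sum_{j\ge0}\varrho^{j/2}\le C(d/n)^{1/2}.$$

Markov's inequality completes the proof. ∎

**Proof of Theorem 2.3.** Constants may now depend on $\alpha$; for Model I take $\alpha=1/2$. Choose a distribution function $F_0$ with a compactly supported Lipschitz density $f_0$ such that $F_0(y)=\alpha+\kappa_0y$ on $[-2,2]$, where $\kappa_0>0$. Let $\varphi$ be smooth, supported in $(-2,2)$ and equal to one on $[-1,1]$. Put $\chi_1=(y\varphi)'$ and $\chi_2=-\varphi'$. For small $|\omega-1|$ and $|\theta|$,

$$f_{\omega,\theta}=f_0\{1+(\omega-1)\chi_1+\omega\theta\chi_2\}$$

is a density between $f_0/2$ and $3f_0/2$. Its distribution function on $[-1,1]$ is $\alpha+\kappa_0\omega(y-\theta)$. So its $\alpha$th quantile is $\theta$, and it satisfies Condition 3.

By the implicit function theorem, all quantiles of $f_{1,\theta}$ are smooth in $\theta$, uniformly in the level. For levels near $\alpha$ their derivative in $\theta$ is one. Thus, when $Y$ has conditional density $f_{1,\theta(x)}$, Condition 5 follows from Conditions 2 and 4 after enlarging $B$.

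Let $u\in R^r$ be standard normal, and let $g(u)=c\sum_i\sin u_i$ with $c$ small. The matrix $E\nabla g\nabla g^T$ is positive definite. Write $\mathbf e_1$ for the first coordinate vector.

*(i)* Let $X=(u,x')$ be standard normal. Give $Y$ the density $f_{1,\theta(x)}$, with

$$\theta(x)=g(u+\delta\,z^Tx'\,\mathbf e_1),\qquad z\in\{\pm(d-r)^{-1/2}\}^{d-r}.$$

For small $\delta$ these laws belong to both models, and $\Pi_{1,r+i}=\delta z_i/(1+\delta^2)$. Changing one sign gives squared Hellinger distance at most $Cn\delta^2/(d-r)$ between the laws of the sample.

Take $\delta=c\{(d-r)/n\}^{1/2}$. By Assouad's argument, under the uniform prior the signs of $\tilde\Pi_{1,r+i}$ are wrong in an expected proportion at least $1/3$. The proportion is therefore at least $1/9$ with probability at least $1/4$, and then $|\tilde\Pi-\Pi|\ge\delta/6$. Since $d-r\ge d/(r+1)$, this proves (i).

*(ii)* We use correlated perturbations of two nuisance functions, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). We combine them with a decomposition into clusters of nearby points, as in Shen, Gao, Witten and Han (2020).

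Let $v$ be independent of $u$, with density proportional to $(1-v^2)_+^{r+3}$. Any further covariates are independent standard normal variables and can be ignored. Choose a smooth $\phi$ supported in $(-1,1)^r$ with $\sum_{j\in Z^r}\phi^2(\cdot-j)=1$. With independent uniform signs $\zeta_j$, put

$$W(u)=\sum_j\zeta_j\phi(u/h-j).$$

Then $W$ is bounded, $EW(u)=0$ and $EW(u)^2=1$. For $\delta=ch^\sigma$ define

$$\theta^1=g(u+\delta v\mathbf e_1),\qquad\bar g(u)=E_v\theta^1,\qquad\psi=\theta^1-\bar g,$$
$$\theta^0=\bar g+h^sW,\qquad\omega=1+h^{-s}W\psi.$$

The function $\psi$ and its first derivatives are $O(\delta)$, and $E_v\psi=0$. Under hypothesis $\iota\in\{0,1\}$ we use the following laws.

- In Model Q, the design is unchanged and $Y$ has density $f_{\omega,\theta^\iota}$.
- In Model I, the design density is multiplied by $\omega$ and $Y$ has density $f_{1,\theta^\iota}$.

For small $c$ and $h$, these laws belong to the respective models for every choice of signs. Indeed, $h^sW\in\mathcal H_s(C)$, its gradient tends to zero uniformly, and $|\omega-1|$ is small. In Model I we also have $|\nabla\omega|\le C\delta h^{-s-1}\le C$, so Condition 1 holds. The projectors under the two hypotheses do not depend on the signs and are at least $\delta$ apart.

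In each case $u$ is standard normal whatever the signs. Given $u$, the density of $(v,Y)$ relative to the product of the base laws is

$$1+(\omega-1)\chi+\omega\theta^\iota\chi_2,\tag{4.11}$$

where $\chi=\chi_1$ in Model Q and $\chi=1$ in Model I. Since

$$E_\zeta\,\omega\theta^0=\bar g+\psi=E_\zeta\,\omega\theta^1,$$

the two mixtures agree exactly for one observation.

Condition on $u_1,\dots,u_n$, and join two points if their distance in the maximum norm is at most $2h$. Distinct connected components involve disjoint sets of signs, so both mixtures factor over components.

Consider a component of size $q$. Compare each mixture density with the one obtained by putting $\bar g$ for $\theta^\iota$ in (4.11). For $\iota=1$ the difference is at most $C^q\delta$. For $\iota=0$, expand the product. Each term of the difference contains a factor $h^sW_i$ or $W_i^2\psi_i$. Terms whose only random factor is a single $h^sW_i$ have mean zero. Every other term is bounded by $C^q(\delta+h^{2s})$, and $h^{2s}\le C\delta$. The mixture densities are at least $4^{-q}$, so their squared Hellinger distance is at most $C^q\delta^2$.

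Counting spanning trees, the expected number of components of size $q\ge2$ is at most
$$\binom nqq^{q-2}(Ch^r)^{q-1}\le n(C'nh^r)^{q-1}.$$
When $nh^r$ is small, the squared Hellinger distance between the full mixtures is therefore at most

$$\sum_{q\ge2}C^q\delta^2\,n(C'nh^r)^{q-1}\le Cn^2h^{r+2\sigma}.$$

Take $h=c'n^{-2/(r+2\sigma)}$. Since $r>2\sigma$, we have $nh^r\to0$. For small $c'$ the total variation distance between the mixtures is at most $1/2$. Every test then errs with probability at least $1/4$ under one of them. As $\delta$ is of order $n^{-2\sigma/(2\sigma+r)}$, this proves (ii). ∎
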